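# Supervised clustering and feature selection over a graph in polynomial time

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Shen, Huang and Pan showed that a global minimizer of a nonconvex least squares problem reconstructs the oracle estimator for supervised clustering and feature selection over a graph. We obtain their three oracle properties for an estimator computable in polynomial time, over any graph, under a restricted eigenvalue condition with arbitrary condition number. The squared resolution level of the coefficients need only be of order $\sigma^2\{\log p+(d\log p)^{1/2}\}/n$, where $d$ is at most the maximum degree; the number of competing groupings no longer enters. For Gaussian predictors, a sample size of order $K\log p$ suffices, where $K$ is the largest number of groups allowed, so nonzero coefficients may far outnumber observations. Under the planted clique hypothesis, no polynomial-time method can lower the exponent of $d$, although the degree term is unnecessary when computation is unlimited.

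*Some key words:* Dynamic programming; High-dimensional regression; Oracle estimator; Planted clique; Spanning tree.

## 1. INTRODUCTION

When predictors are attached to the nodes of a graph, as with genes in a pathway or pixels in an image, neighbouring regression coefficients are often equal and many may be zero. If the groups of equal coefficients were known, least squares would have only one parameter per nonzero group to estimate. This oracle estimator is the benchmark for methods that must find the groups from data.

Shen et al. (2012, Theorem 2) showed that the benchmark is attainable. Their estimator globally minimizes squared error under two nonconvex constraints, tuned to the true number $s_1^0$ of nonzero coefficients and the true number $s_2^0$ of edges joining unequal coefficients. It equals the oracle estimator with probability tending to one, has the same asymptotic risk, and is asymptotically minimax, provided that

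$$C_{\min}\ge d_1\sigma^2(2\log p+\bar K+2\log S^*)/n,\qquad d_1>10. \tag{1}$$

Here $C_{\min}$ measures the loss of fit caused by a wrong grouping, while $\bar K$ and $S^*$ measure the dimension and number of competing groupings. They relate $C_{\min}$ to a restricted eigenvalue times $\gamma_{\min}^2$, where the resolution level $\gamma_{\min}$ is the smallest nonzero magnitude of a coefficient or of a difference across an edge. Their optimization problem includes best subset selection, and their result for local minimizers has a condition that deteriorates with $(s_1^0)^2$.

Zhu et al. (2013) extended this approach to grouping absolute values. Wang et al. (2024) found the optimal separation for grouping without a graph, and Behdin et al. (2026) treated categorical predictors; both analyse global solutions of mixed integer programs. The method of Ke et al. (2015) is computable but starts from an accurate preliminary estimate. Under sparse eigenvalue conditions one can also select features as in Zhang (2011), refit, and compare neighbours, but this requires $n\ge s_1^0$. For smaller samples, the closest results are those of Xu et al. (2020) and Xu & Fan (2021), which build on Fan & Guan (2018). Xu et al. (2020) attain squared Euclidean error of order $\sigma^2s_2^0\log(1+p/s_2^0)/n$ on any connected graph. Such a bound identifies the groups only when $\gamma_{\min}^2$ is as large as the entire error.

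Our objective is to find the resolution at which the oracle estimator can be reconstructed in polynomial time. Under a restricted eigenvalue condition, we show that it suffices to have

$$\gamma_{\min}^2\ge C\sigma^2\{\log p+(d\log p)^{1/2}\}/n, \tag{2}$$

where $C$ depends only on the eigenvalue bounds, and $d$ is the smaller of the maximum degree and the largest number of groups allowed. Only upper bounds on $s_1^0$ and $s_2^0$ are needed. For bounded degree, (2) has the optimal order among all estimators. For large degree, its exponent $1/2$ is optimal among polynomial-time estimators under the planted clique hypothesis. The eigenvalue condition is an additional assumption, so our result does not replace (1) for arbitrary designs.

Several tools are borrowed. Tree packing for multiway cuts follows Thorup (2008), with multiplicative weights as in Plotkin et al. (1995). Rewiring a tree to reduce its degree follows Padilla et al. (2018) and Xu et al. (2020). Alternately enlarging and pruning a model follows Needell & Tropp (2009) and Hegde et al. (2015). The scale $(d\log p)^{1/2}$ is familiar from group selection (Butucea et al., 2023), and the passage from cliques to Gaussian matrices follows Ma & Wu (2015) and Brennan et al. (2018). The new steps are an iteration that halves the number of inaccurate coefficients, a count of the models it can visit, and a well-conditioned design that hides a clique in a forest of stars.

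## 2. PROPOSED METHOD

### 2.1. Setting

Let $Y=X\beta^0+\epsilon$, where $X$ is a fixed $n\times p$ matrix, $p\ge2$, and $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma$ known. Let $\mathcal E$ be the edge set of a graph on $\{1,\dots,p\}$. For integers $1\le s_1\le p$ and $1\le s_2\le p^2$, assume that $\beta^0$ belongs to

$$\Theta=\Big\{\beta:\ \sum_jI(\beta_j\ne0)\le s_1,\ \sum_{(j,j')\in\mathcal E}I(\beta_j\ne\beta_{j'})\le s_2\Big\}.$$

The grouping of a vector consists of its zero set and its nonzero groups, which are the connected components of its nonzero level sets. When level sets are connected, as Shen et al. (2012) assume, these are their groups. Write $\mathcal G^0$ for the true grouping, $K^0$ for its number of nonzero groups, and $\hat\beta^{\rm ols}$ for the least squares estimator given $\mathcal G^0$. Let $K\ge1$ be the largest number of nonzero groups of a member of $\Theta$. Then $K\le s_1$, and $K\le s_2+1$ for a connected graph.

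The resolution level $\gamma_{\min}$ is the smallest nonzero number among the $|\beta^0_j|$ and the $|\beta^0_j-\beta^0_{j'}|$ with $(j,j')\in\mathcal E$. Fix an integer $b\ge1$, and call a node a hub if it has more than $b$ neighbours. Define $\gamma_b$ like $\gamma_{\min}$, but include also the pairs $j,j'$ adjacent to a common hub. Put $d=\min(b,K)$.

The default value of $b$ is the maximum degree, or 1 if there are no edges. There are then no hubs, and $\gamma_b=\gamma_{\min}$. A smaller $b$ is useful when distinct coefficients around a hub are separated from each other.

### 2.2. Reduction to trees

Add a root node $0$, at which every vector has the value $\beta_0=0$. For a tree on $\{0,\dots,p\}$, a jump of $\beta$ is a tree edge whose endpoints have different values. Let $J(\beta)$ be the set of jumps.

**LEMMA 1.** *From $(\mathcal E,s_1,s_2,b)$ one can compute, in time polynomial in $p$, a positive integer $s\le70K$ and a list of at most $p^5$ trees on $\{0,\dots,p\}$ such that:*

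*(i) in each tree, every node other than $0$ has degree at most $b+2$;*

*(ii) every tree edge meets $0$, belongs to $\mathcal E$, or joins two neighbours of a hub;*

*(iii) every $\beta\in\Theta$ has at most $s$ jumps on more than half of the trees.*

For $\kappa\ge1$, put $L=\lceil3\kappa\log(16\kappa)\rceil$. The following assumption is of the kind used by Xu et al. (2020).

*Condition 1.* For known $\mu>0$ and $\kappa\ge1$, every $v$ with at most $5Ls$ jumps on one of these trees satisfies
$$\mu\|v\|^2\le n^{-1}\|Xv\|^2\le\kappa\mu\|v\|^2.$$

In the algorithm and its analysis, we replace $Y$, $X$ and $\beta$ by $Y/\sigma$, $X/(n\mu)^{1/2}$ and $(n\mu)^{1/2}\beta/\sigma$. The noise then has unit variance, and Condition 1 reads $\|v\|^2\le\|Xv\|^2\le\kappa\|v\|^2$. Put

$$\psi=\log p+\{\min(b,s)\log p\}^{1/2},\qquad t=180\kappa(L\psi)^{1/2}.$$

### 2.3. Two dynamic programs

Fix a tree. For a set $A$ of its edges, $V_A=\{\beta:J(\beta)\subseteq A\}$ is a subspace of dimension $|A|$. Let $\Pi_A$ be the orthogonal projection onto $V_A$. Let $B_Ay$ minimize $\|y-X\beta\|$ over $\beta\in V_A$, and put $Q_A=I-XB_A$.

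For $U\subseteq\{1,\dots,p\}$, let $\mathrm{st}(U)$ be the set of tree edges meeting $U$. For $1\le k\le s$, let $\mathcal F_k$ consist of the edge sets $F=F'\cup\mathrm{st}(U)$ with $|F'|\le k$, $|U|\le2k$ and $|F|\le4s$. Then

$$|\mathcal F_k|\le(p+1)^{3k}\le p^{6k},\qquad |F|\le7k\min(b,s)\quad(F\in\mathcal F_k). \tag{3}$$

The first operation, $\mathrm{select}_k(A,u,v)$, returns an $F\in\mathcal F_k$ that maximizes

$$\|\Pi_{A\cup F}u\|^2-\|\Pi_{A\cup F}v\|^2 \tag{4}$$

to within an additive error of 1. We compute $u$ from the data and $v$ from simulated noise. The subtraction cancels the mean noise contribution and leaves only its fluctuation, which is why (2) involves $d^{1/2}$ rather than $d$.

Call a vector $t$-separated if it has at most $s$ jumps, each of magnitude greater than $6t$. Given $\bar\beta$, put $\Lambda=\|\bar\beta\|_\infty+7t$. The second operation, $\mathrm{round}(\bar\beta)$, returns $J(\beta')$, where $\beta'$ minimizes

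$$\sum_jI(|\beta'_j-\bar\beta_j|>2t) \tag{5}$$

over $t$-separated vectors with entries in $\{0,\bar\beta_1,\dots,\bar\beta_p,\Lambda,2\Lambda\}$.

### 2.4. Algorithm 1: successive halving

*Step 1.* Construct the trees, draw $W\sim N(0,I_n)$ independently of $Y$, and put $R=\lceil2\log_2(\|Y\|+3p^{1/2})\rceil$. For each tree, start Step 2 with $k=s$ and $J=\emptyset$.

*Step 2.* Starting with $F=\emptyset$, repeat the following cycle $R$ times:

(a) set $A=J\cup F$;

(b) replace $A$ by $A\cup\mathrm{select}_k(A,X^{\rm T}Q_AY,X^{\rm T}Q_AW)$, $L$ times in succession;

(c) set $F=\mathrm{select}_k(J,B_AY,B_AW)$.

Then put $\bar\beta=B_{J\cup F}Y$.

*Step 3.* Replace $k$ by $\lfloor k/2\rfloor$. If $k\ge1$, set $J=\mathrm{round}(\bar\beta)$ and return to Step 2. Otherwise $\bar\beta$ is the output for this tree.

*Step 4.* Let $\check\beta$ be the coordinatewise median of the outputs. Take $\{j:|\check\beta_j|\le t\}$ as the zero group. On the other nodes, retain the edges of $\mathcal E$ with $|\check\beta_j-\check\beta_{j'}|\le2t$, and take the connected components as the nonzero groups. Call this grouping $\hat{\mathcal G}$.

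*Step 5.* Let $\hat\beta$ be a least squares estimator given $\hat{\mathcal G}$, and let $P_X$ project onto the column space of $X$. If $\|X\hat\beta-P_XY\|>3p^{1/2}$, replace $\hat\beta$ by an unrestricted least squares solution.

**THEOREM 1.** *Under Condition 1, the expected number of operations on real numbers used by Algorithm 1 is polynomial in $n$, $p$, $\kappa$ and, in the original units, $\|Y\|/\sigma$.*

We use the term polynomial time in this sense. The dependence on the size of the data comes from discretization, as in Fan & Guan (2018) and Xu et al. (2020). Neither the constants nor the degree of the polynomial has been optimized.

## 3. EXAMPLES

The following examples illustrate the guarantees of § 4 for Gaussian predictors whose covariance eigenvalues are bounded away from zero and infinity.

*Example 1.* On a square lattice with $p$ nodes, let $\beta^0$ equal $2\gamma$ on a central square of side about $p^{1/2}/2$, and $\gamma$ elsewhere. Take $(s_1,s_2)=(s_1^0,s_2^0)$. Then $s_1=p$, $K=O(p^{1/2})$ and $d\le4$. It suffices that $n$ be of order $p^{1/2}\log p$ and $n\gamma^2/\sigma^2$ of order $\log p$.

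In (1), $\bar K$ is of order $p^{1/2}$, because that many nodes can be isolated within the constraints. Also $C_{\min}=O(\gamma^2)$, because reassigning a corner of the square does not lengthen its boundary. Thus (1) requires $n\gamma^2/\sigma^2$ to be at least of order $p^{1/2}$. The error bound of Xu et al. (2020) requires order $p^{1/2}\log p$.

*Example 2.* On the complete graph, $b=1$ gives $d=1$ and $\gamma_b=\gamma_{\min}$, so the degree has no effect. The same choice removes the degree term on any graph if all distinct coefficient values, including zero, are separated.

*Example 3.* Arrange $p^{1/2}$ cliques of size $p^{1/2}$ in a ring, with $p^{1/4}$ edges between consecutive cliques. Let $\beta^0$ take two nonzero values on complementary arcs, and take $s_1=p$ and $s_2=2p^{1/4}$. For large $p$, every nonempty proper set of nodes has at least $s_2$ outgoing edges, so $K=2$. A sample size of order $\log p$ suffices, although every coefficient is nonzero.

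## 4. THEORY

Properties (A)–(C) below are finite-sample versions of those in Theorem 2 of Shen et al. (2012), stated in the original units.

**THEOREM 2** (Oracle reconstruction). *There is an absolute constant $C_1$ with the following property. Suppose that Condition 1 holds, $\beta^0\in\Theta$, and*

$$\mu\gamma_b^2\ge C_1\kappa^2L\,\sigma^2\,\frac{\log p+(d\log p)^{1/2}}{n}. \tag{6}$$

*Then the output of Algorithm 1 satisfies the following.*

*(A) With probability at least $1-p^{-5}$, $\hat{\mathcal G}=\mathcal G^0$ and $\hat\beta=\hat\beta^{\rm ols}$.*

*(B) Its prediction risk obeys*
$$\big|n^{-1}E\|X(\hat\beta-\beta^0)\|^2-K^0\sigma^2/n\big|\le26\sigma^2/(np).$$

*(C) For an integer $1\le u\le K$, let $\mathcal B(u)$ consist of the members of $\Theta$ that satisfy (6) and have at most $u$ nonzero groups. Then*
$$\frac{u\sigma^2}{n}\le\inf_{\tilde\beta}\sup_{\beta^0\in\mathcal B(u)}\frac{E\|X(\tilde\beta-\beta^0)\|^2}{n}\le\sup_{\beta^0\in\mathcal B(u)}\frac{E\|X(\hat\beta-\beta^0)\|^2}{n}\le\Big(u+\frac{26}p\Big)\frac{\sigma^2}{n}.$$

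Existence of the oracle estimator throughout $\Theta$ requires $n\ge K$. For Gaussian predictors, Condition 1 costs only a further logarithm, on every graph.

**COROLLARY 1.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\epsilon$, where $\Sigma$ is unknown with eigenvalues in $[c_1,c_2]$ and $c_1>0$. Take $\mu=c_1/4$ and $\kappa=9c_2/c_1$. There is an absolute constant $C_2$ such that, if $n\ge C_2LK\log p$, Condition 1 holds with probability at least $1-2e^{-n/64}$. On that event, Theorem 2 applies conditionally on $X$.*

The term $\log p$ in (6) is needed by every method. If $s_2$ is at least the maximum degree, $\Theta$ contains the $p$ vectors with a single nonzero entry $\gamma$. When $X^{\rm T}X=nI$, Fano's inequality shows that distinguishing them requires $n\gamma^2/\sigma^2$ to be at least of order $\log p$.

The degree term has a different origin. Plant a clique on $\lceil m^{1/2-\eta}\rceil$ randomly chosen nodes of a random graph with $m$ nodes and edge probability $1/2$. The planted clique hypothesis states that, for each $0<\eta<1/2$, no randomized polynomial-time algorithm finds this clique with probability at least $1/2$ for all large $m$; see Alon et al. (1998). As in Theorem 1, we allow operations on real numbers and sampling of continuous variables.

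**THEOREM 3** (Computational limit). *Let $b$ have its default value.*

*(a) Fix $\kappa>1$, $0<\eta<1/2$ and $c>0$. Suppose that a randomized polynomial-time algorithm returns $\mathcal G^0$ with probability at least $2/3$ whenever $\beta^0\in\Theta$, Condition 1 holds, and*
$$\mu\gamma_{\min}^2\ge c\,\sigma^2d^{1/2-\eta}(\log p)^c/n.$$
*Then the planted clique hypothesis is false.*

*(b) Without a limit on computation, there is an estimator that returns $\mathcal G^0$ with probability at least $1-p^{-5}$ whenever $\beta^0\in\Theta$, Condition 1 holds, and $\mu\gamma_{\min}^2\ge10^4\sigma^2(\log p)/n$.*

Part (a) concerns the worst case over graphs and designs satisfying Condition 1. Particular designs, such as orthogonal ones, can be easier.

## APPENDIX

### Proof of Lemma 1

Join $0$ to every other node by an edge of weight $w_e=1/s_1$, and give each edge of $\mathcal E$ weight $w_e=1/s_2$. The edges across which a member of $\Theta$ changes have total weight at most 2.

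Among any disjoint nonempty subsets of $\{1,\dots,p\}$, at most $K$ have outgoing weight at most $1/(K+1)$. Otherwise, giving $K+1$ of them distinct nonzero values, and all other nodes zero, would produce a member of $\Theta$ with more than $K$ nonzero groups.

Given edge lengths $y_e\ge0$, take a minimum spanning tree, and call all but its $K$ longest edges charged. We claim that

$$\sum_{e\text{ charged}}y_e\le2(K+1)\sum_ew_ey_e. \tag{A1}$$

Fix $z\ge0$ and delete the tree edges longer than $z$, say $k$ in number. By minimality, every edge between two resulting parts is longer than $z$. Of the $k$ parts not containing $0$, at least $k-K$ have outgoing weight above $1/(K+1)$. Hence $(k-K)_+\le2(K+1)\sum_ew_eI(y_e>z)$. The left side counts the charged edges longer than $z$, so integration over $z$ gives (A1).

Start with $u_e=1$ and repeat the following $N=\lceil4p^2\log_2p\rceil\le p^5$ times. Take a minimum spanning tree for $y_e=u_e/w_e$, put
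$$x_e=I(e\text{ charged})/\{2(K+1)w_e\}\le p^2,$$
and multiply $u_e$ by $1+x_e/p^2$. By (A1), each repetition multiplies $\sum_eu_e$ by at most $1+p^{-2}$. Initially this sum is at most $p^2$. Since $1+x\ge2^x$ on $[0,1]$, the average $\bar x_e$ over repetitions satisfies $2^{N\bar x_e/p^2}\le p^2\exp(N/p^2)$, whence $\bar x_e<2$. Thus

$$\text{each edge }e\text{ is charged in a fraction at most }4(K+1)w_e\text{ of the trees}. \tag{A2}$$

The value of $K$ need not be known. Run the construction with $K'=1,2,\dots$ in its place, and keep the first run satisfying the corresponding version of (A2). Then $K'\le K$, and each $\beta\in\Theta$ has on average at most $K'+8(K'+1)\le17K'$ jumps.

Root each tree at $0$. For each hub $j$ with children $j_1,\dots,j_q$, replace the edge $(j,j_i)$ by $(j_{i-1},j_i)$ for $i\ge2$. The result is a tree satisfying (i) and (ii). A jump on $(j_{i-1},j_i)$ implies a jump on $(j,j_{i-1})$ or $(j,j_i)$, so the number of jumps at most doubles. Markov's inequality gives (iii) with $s=70K'$. □

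### Proof of Theorem 1

There are polynomially many calls to the two operations, and all other steps are elementary. Deleting $A\cup F$ cuts the tree into pieces. Expression (4) is the sum, over pieces $C$ not containing $0$, of
$$|C|^{-1}\Big\{\Big(\sum_{j\in C}u_j\Big)^2-\Big(\sum_{j\in C}v_j\Big)^2\Big\}.$$
Round $u$ and $v$ to multiples of $\{10p^{1/2}(1+\|u\|+\|v\|)\}^{-1}$. This changes (4) by less than $1/2$ for every $F$.

The rounded problem is solved exactly from the leaves upwards. The state at node $j$ records whether $j\in U$, the numbers of elements of $U$, $F'$ and $F$ used so far, and the size and two sums of the piece containing $j$. For each state, store the largest total over completed pieces. Attach children one at a time, completing the child's piece if the connecting edge is in $A\cup F$ and merging it otherwise.

The number of states is polynomial in $p$ and $\|u\|+\|v\|$. Condition 1 gives $\|B_A\|\le1$. It also gives $\|X\|\le2\kappa^{1/2}p^{3/2}$, since every vector is the sum of $p$ subtree indicators multiplied by its edge differences. Hence $\|u\|+\|v\|$ is polynomially bounded in $p$, $\kappa$, $\|Y\|$ and $\|W\|$, and each moment of $\|W\|$ is polynomially bounded in $n$.

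Finally, (5) is minimized by the same type of recursion, with the value at $j$ and the number of jumps below $j$ as the state. □

### Two lemmas

We use Lemma 1 of Laurent & Massart (2000) in the following form. If $M$ is a fixed matrix with operator norm at most 1 and rank at most $r$, and $\epsilon\sim N(0,I)$, then each side of

$$-2(rx)^{1/2}\le\|M\epsilon\|^2-\mathrm{tr}(M^{\rm T}M)\le2(rx)^{1/2}+2x \tag{A3}$$

fails with probability at most $e^{-x}$. In particular, $\|M\epsilon\|^2\le2r+3x$ with probability at least $1-e^{-x}$. Write $\theta=X\beta^0$.

**LEMMA 2.** *For such a matrix $M$, with probability at least $1-6e^{-x}$,*
$$\big|\|MY\|^2-\|MW\|^2-\|M\theta\|^2\big|\le\tfrac12\|M\theta\|^2+4(rx)^{1/2}+6x.$$

*Proof.* The quantity inside the absolute value is $2\theta^{\rm T}M^{\rm T}M\epsilon+\|M\epsilon\|^2-\|MW\|^2$. Except with probability $2e^{-x}$, the first term has magnitude at most $2\|M\theta\|(2x)^{1/2}\le\|M\theta\|^2/2+4x$. Apply (A3) to $\epsilon$ and $W$ for the rest. □

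The next lemma shows that an inaccurate node contributes only polynomially many possible patterns of jumps, however large its degree.

**LEMMA 3.** *Fix a tree, any $t>0$, and a $t$-separated $\beta^0$. For a $t$-separated $\beta'$, let $U=\{j:|\beta'_j-\beta^0_j|>3t\}$. Then*
$$J(\beta^0)\subseteq J(\beta')\cup\mathrm{st}(U),\qquad|\mathrm{st}(U)|\le2s+|U|.$$
*As $\beta'$ varies subject to $|U|\le m$, the pair $(U,J(\beta'))$ takes at most $p^{5m}$ values.*

*Proof.* On an edge not meeting $U$, the differences of $\beta'$ and $\beta^0$ are within $6t$ of each other. By separation, that edge is a jump of both vectors or of neither. This proves the inclusion. An edge with exactly one end in $U$ is a jump of $\beta'-\beta^0$, so there are at most $2s$ such edges. At most $|U|$ tree edges have both ends in $U$, which proves the size bound.

For the count, consider an edge $(j,j')$ with $j\in U$ and $j'\notin U$. It is a jump of $\beta'$ exactly when $|\beta'_j-\beta^0_{j'}|>3t$. As $\beta'_j$ moves along the real line, each of these indicators changes twice, so together they form at most $2p+1$ patterns. Edges inside $U$ are specified by one bit for the parent edge of each $j\in U$. Thus each member of $U$ has at most $2p(2p+1)$ descriptions, including its index. The count is at most $\{1+2p(2p+1)\}^m\le p^{5m}$. □

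### Proof of Theorem 2

Since $s\le70K$, we can choose $C_1$ so that (6) implies $\gamma_b>8t$ in the rescaled units. Call a tree good if $\beta^0$ has at most $s$ jumps on it. By Lemma 1, more than half the trees are good, and on them every jump of $\beta^0$ exceeds $8t$.

*A uniform event.* On a good tree, put $\mathcal J_s=\{\emptyset\}$. For $1\le k<s$, let $\mathcal J_k$ consist of the sets $J(\beta')$ in Lemma 3 with $|U|\le2k$. These families are nonrandom, and $|\mathcal J_k|\le p^{10k}$. Every $J\in\mathcal J_k$ has at most $s$ elements and satisfies

$$J(\beta^0)\subseteq J\cup F^0\quad\text{for some }F^0\in\mathcal F_k. \tag{A4}$$

Indeed, take $F^0=J(\beta^0)$ if $k=s$, and $F^0=\mathrm{st}(U)$ otherwise.

Let $J\in\mathcal J_k$ and $F\in\mathcal F_k$. Define
$$M_F=\kappa^{-1/2}\Pi_{A\cup F}X^{\rm T}Q_A,\qquad M'_F=(I-\Pi_{J\cup F})B_A,$$
where $A$ is the union of $J$ with at most $L$ members of $\mathcal F_k$ for $M_F$, and at most $L+1$ members for $M'_F$. Since $L\ge9$, all edge sets used below have at most $(4L+6)s\le5Ls$ elements. Condition 1 therefore applies, and both matrices have norm at most 1.

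The rank of $M_F$ is at most $|F|$, because $\Pi_AX^{\rm T}Q_A=0$. The rank of $M'_F$ is at most $|A\setminus J|$, because $I-\Pi_{J\cup F}$ annihilates $V_J$. By (3), both ranks are at most $r=7(L+1)k\min(b,s)$.

Put $x=(6L+40)k\log p$ and $\omega=63kL\psi$. Then $\omega$ is at least as large as each of $4(rx)^{1/2}+6x$, $2k+3x$ and 1. Consider the inequalities

$$\tfrac12\|M\theta\|^2-\omega\le\|MY\|^2-\|MW\|^2\le\tfrac32\|M\theta\|^2+\omega \tag{A5}$$

for all the above matrices $M$, and

$$\|(B_{J\cup F}\epsilon)_S\|^2\le\omega \tag{A6}$$

for all coordinate sets $S$ of size $\lfloor k/2\rfloor+1\le k$. By Lemma 2 and (A3), the probability that any of them fails, for any good tree and any $k$, is at most
$$\sum_{k\ge1}18p^5p^{10k}p^{6k(L+2)}p^kp^{-(6L+40)k}\le\sum_{k\ge1}p^{10-17k}\le p^{-6}.$$
Also $\mathrm{pr}(\|P_X\epsilon\|>3p^{1/2})\le e^{-7p/3}\le p^{-6}$. We now work on the event, of probability at least $1-p^{-5}$, that none of these failures occurs.

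*Analysis of Step 2.* Suppose that $J\in\mathcal J_k$, and choose $F^0$ as in (A4). Write $\delta(A)=\|Q_A\theta\|^2$ for the squared bias of the model $V_A$.

Consider one update in (b). The vector $\Delta=\beta^0-B_A\theta$ belongs to $V_{A\cup F^0}$ and satisfies $X\Delta=Q_A\theta$. Hence
$$\delta(A)=\Delta^{\rm T}\Pi_{A\cup F^0}X^{\rm T}Q_A\theta\le\delta(A)^{1/2}\kappa^{1/2}\|M_{F^0}\theta\|,$$
so $\|M_{F^0}\theta\|^2\ge\delta(A)/\kappa$. By (A5), the selected set $\hat F$ satisfies
$$\|M_{\hat F}\theta\|^2\ge\delta(A)/(3\kappa)-2\omega.$$
With $g=\Pi_{A\cup\hat F}X^{\rm T}Q_A\theta$, it follows that
$$\delta(A\cup\hat F)\le\|Q_A\theta-Xg/\kappa\|^2\le\delta(A)-\|g\|^2/\kappa\le\{1-1/(3\kappa)\}\delta(A)+2\omega.$$
After $L$ updates, therefore,

$$\delta(A)\le\delta(J\cup F)/(16\kappa)+6\kappa\omega. \tag{A7}$$

The set $\hat F$ chosen in (c) minimizes $\|M'_FY\|^2-\|M'_FW\|^2$ over $\mathcal F_k$ to within 1. Since $\|B_A\theta-\beta^0\|^2\le\delta(A)$ and $\beta^0\in V_{J\cup F^0}$, we have $\|M'_{F^0}\theta\|^2\le\delta(A)$. Thus (A5) gives $\|M'_{\hat F}\theta\|^2\le3\delta(A)+6\omega$. By the triangle inequality, the squared distance from $\beta^0$ to $V_{J\cup\hat F}$ is at most $8\delta(A)+12\omega$. Condition 1 and (A7) yield
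$$\delta(J\cup\hat F)\le\tfrac12\delta(J\cup F)+60\kappa^2\omega.$$

Initially $\delta(J)\le\|\theta\|^2\le(\|Y\|+3p^{1/2})^2\le2^R$. After $R$ cycles,
$$\|B_{J\cup F}\theta-\beta^0\|^2\le\delta(J\cup F)\le121\kappa^2\omega.$$
Together with (A6), this shows that every $S$ of size $\lfloor k/2\rfloor+1$ satisfies
$$\|(\bar\beta-\beta^0)_S\|^2\le244\kappa^2\omega<kt^2/2.$$
Call $j$ inaccurate if $|\bar\beta_j-\beta^0_j|>t$. We have shown that at most $\lfloor k/2\rfloor$ nodes are inaccurate.

*Analysis of Step 3.* Let $k\ge1$ now denote the halved value. We construct a competitor in (5) that is constant on each piece left by deleting $J(\beta^0)$. Give the root piece the value 0. Give any other piece containing an accurate node $j$ the value $\bar\beta_j$. Give each remaining piece the value $\Lambda$ or $2\Lambda$, according to the parity of its depth in the tree of pieces.

True jumps exceed $8t$, so this vector is $t$-separated. It is within $2t$ of $\bar\beta$ at every accurate node. The minimum of (5) is therefore at most $k$, and its minimizer differs from $\beta^0$ by more than $3t$ at no more than $2k$ nodes. Hence the new $J$ belongs to $\mathcal J_k$.

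*Conclusion.* By induction, the output for every good tree has no inaccurate node. Thus $\|\check\beta-\beta^0\|_\infty\le t$, and Step 4 returns $\mathcal G^0$ because $\gamma_{\min}>4t$. The oracle subspace lies in $\Theta$, so $X$ is injective on it by Lemma 1 and Condition 1. Moreover, $\|X\hat\beta^{\rm ols}-P_XY\|\le\|P_X\epsilon\|\le3p^{1/2}$, so Step 5 retains $\hat\beta^{\rm ols}$. This proves (A).

On every outcome, both $\|X(\hat\beta-\beta^0)\|$ and $\|X(\hat\beta^{\rm ols}-\beta^0)\|$ are at most $\|P_X\epsilon\|+3p^{1/2}$, whose fourth moment is at most $672p^2$. By (A) and the Cauchy–Schwarz inequality, the two expected squared losses differ by at most $26p^{-3/2}$. The oracle's expected squared loss is $K^0$. This proves (B) and the upper bound in (C).

For the lower bound, take a member of $\Theta$ with $K$ nonzero groups and keep $u$ of them. Their indicators span a $u$-dimensional subspace contained in $\Theta$. Within it, $\mathcal B(u)$ contains arbitrarily large balls, centred at vectors with group values $\rho,2\rho,\dots,u\rho$ for large $\rho$. The minimax risk for a $u$-dimensional normal mean with identity covariance, restricted to a ball, tends to $u$ as the radius increases. Since $X$ is injective on this subspace, (C) follows. □

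### Proof of Corollary 1

Condition 1 concerns at most $p^5(p+1)^D$ subspaces of dimension at most $D=5Ls\le350LK$. In a basis of one such subspace that is orthonormal with respect to $\Sigma$, the design is a standard Gaussian matrix. Its singular values lie within $D^{1/2}+x$ of $n^{1/2}$, except with probability $2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $x=n^{1/2}/4$. For large enough $C_2$, we have $D\le n/16$ and at most $e^{n/64}$ subspaces. A union bound completes the proof. □

### Proof of Theorem 3

*Part (a).* Suppose that a graph on $m$ nodes has a planted clique $S$ of size $r=\lceil m^{1/2-\eta/2}\rceil$. We first convert it into a Gaussian matrix.

Put $\lambda=1/\log m$. Let $P_0=N(0,1)$, and let $P_1$ be $N(\lambda,1)$ conditioned not to exceed $\lambda^{-1}\log(3/2)$. For large $m$, $dP_1/dP_0\le2$, so $2P_0-P_1$ is a probability distribution. Both it and $P_1$ can be sampled by rejection. For each pair $u<v$, draw $z_{uv}$ from $P_1$ if the edge is present, and from $2P_0-P_1$ otherwise. Given $S$, these variables are independent, with law $P_1$ inside $S$ and $P_0$ elsewhere.

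With independent standard normal $z'_{uv}$, put
$$Z_{uv}=(z_{uv}+z'_{uv})/\sqrt2,\qquad Z_{vu}=(z_{uv}-z'_{uv})/\sqrt2,$$
and fill the diagonal with independent standard normals. The conditioning in $P_1$ removes probability $o(m^{-2})$. Hence, up to total variation distance $o(1)$, the rows $Z_u$ are independent $N(\zeta_u,I_m)$ vectors, where
$$\zeta_{uv}=2^{-1/2}\lambda\,I(u\in S,\ v\in S,\ u\ne v).$$

Next, let $\mathcal E$ consist of $m$ disjoint stars with $m$ leaves each. Take $n=p=m(m+1)$, $\sigma^2=n$, $s_1=p$ and $s_2=rm$. Then $K=(r+1)m$ and $d=m$. Write a coefficient vector as $(h,\ell_1,\dots,\ell_m)$, where $h\in\mathbb R^m$ holds the centres and $\ell_u\in\mathbb R^m$ holds the leaves of star $u$.

Draw independent uniformly distributed $m\times m$ orthogonal matrices $O_u$. Put $\alpha=r^{-1/2}/\log m$, and define $X=n^{1/2}\tilde X$ by
$$\tilde X(h,\ell_1,\dots,\ell_m)=\Big(h-\alpha\sum_uO_u\ell_u,\ \ell_1,\dots,\ell_m\Big).$$
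The unknown coefficient vector is
$$\beta^0=m1_p+\Big(\alpha\sum_u\zeta_u,\ O_1^{\rm T}\zeta_1,\dots,O_m^{\rm T}\zeta_m\Big).$$
Its shifts at the centres cancel in $\tilde X\beta^0$. Thus, with a fresh $z_0\sim N(0,I_m)$, we can form
$$Y/\sigma=m\tilde X1_p+(z_0,\ O_1^{\rm T}Z_1,\dots,O_m^{\rm T}Z_m)$$
without knowing $S$. Given $S$ and the $O_u$, this response follows the regression model up to total variation distance $o(1)$.

To verify Condition 1, recall that a uniform unit vector $\xi\in\mathbb R^m$ satisfies $E\exp(a^{\rm T}\xi)\le\exp\{\|a\|^2/(2m)\}$. For fixed unit vectors $a$ and $v=(h,\ell_1,\dots,\ell_m)$, independence gives
$$\mathrm{pr}\Big(a^{\rm T}\sum_uO_u\ell_u>y\Big)\le e^{-my^2/2}.$$
There are at most $p^5(p+1)^D$ subspaces to consider, of dimension at most $D=5Ls=O(rm)$. For each, take $1/4$-nets of the two unit spheres, with at most $9^{D+m}$ pairs. The operator norm is at most twice the maximum over these pairs. A union bound shows that, with probability tending to one,
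$$\Big\|\sum_uO_u\ell_u\Big\|\le C(r\log m)^{1/2}\|v\|$$
on all these subspaces, where $C$ depends only on $\kappa$. Consequently $\|\tilde Xv-v\|=o(1)\|v\|$ uniformly, and Condition 1 holds with $\mu=\kappa^{-1/2}$.

The same moment bound shows that all entries of all the $O_u^{\rm T}\zeta_u$ have magnitude at most 1, except with probability at most $2m^2e^{-m/(2r)}=o(1)$. Stars outside $S$ are constant. The centre of each star in $S$ is shifted by $2^{-1/2}\alpha\lambda(r-1)$, which is of order $r^{1/2}/(\log m)^2$. Thus $\beta^0\in\Theta$, and $n\mu\gamma_{\min}^2/\sigma^2$ is of order $r/(\log m)^4$. For large $m$, this exceeds $cd^{1/2-\eta}(\log p)^c$.

Finally, $\|Y\|/\sigma$ is polynomially bounded with probability tending to one. The supposed algorithm therefore returns $\mathcal G^0$ in polynomial time with probability at least $2/3-o(1)$. The stars that do not form single groups are exactly those indexed by $S$, so the clique is recovered.

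*Part (b).* Work in the rescaled units and put $t_0=(51\log p)^{1/2}$, so that $\gamma_{\min}>12t_0$. On each tree, for $t_0$-separated $\beta$ and $\beta'$, put $A=J(\beta)\cup J(\beta')$ and $U=\{j:|\beta_j-\beta'_j|>3t_0\}$. Say that $\beta$ passes if
$$\|(B_AY-\beta)_U\|^2\le t_0^2|U|\quad\text{for every }t_0\text{-separated }\beta'.$$
Output a passing vector, or zero if there is none.

On a good tree, $\beta^0$ is $t_0$-separated and its test statistic is $\|(B_A\epsilon)_U\|^2$. Use Lemma 3 and (A3), with $x=16m\log p$ when $|U|=m$. The probability that $\beta^0$ fails on some good tree is at most $\sum_{m\ge1}p^{5+5m-16m}\le p^{-5}$.

If both $\beta$ and $\beta^0$ pass, testing each against the other gives $\|(\beta-\beta^0)_U\|^2\le4t_0^2|U|$, which forces $U=\emptyset$. Thus every good tree has an output within $3t_0$ of $\beta^0$ in each coordinate. Step 4, with $3t_0$ in place of $t$, returns $\mathcal G^0$. □
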